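# Sharp Threshold for Worst-Case Overfitting of Noiseless Data in the Linear Frequency Principle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many parameters can a linearized network have before training to convergence costs accuracy? We answer this question for $n$ independent noiseless samples, in the worst case over bounded kernels with $D$ features, targets of given norm, and input distributions. We compute the test error at confidence $1-\delta$ with its exact leading constant, and show that one-dimensional linear frequency principle (LFP) models attain it. As $\delta\to0$ with $\log(1/\delta)=o(n)$, the converged model is asymptotically optimal among all learning rules if and only if $\min(n,D)\le\delta^{-2-o(1)}$. Beyond this threshold it loses an explicit factor. Early stopping removes the loss when $\min(n,D)$ is polynomial in $1/\delta$.

---

Neural networks (NNs) with far more parameters than samples often fit their data exactly and still predict well. One explanation is the frequency principle, the tendency of training to capture low frequencies first [1,2]. Zhang, Luo, Ma and Xu [3] turned this tendency into the LFP model, whose long-time solution is the interpolant of least FP-energy. For a target of finite FP-energy and an arbitrary input distribution, they bound the test error by $O(\sqrt{\log(1/\delta)/n})$ with probability $1-\delta$; see also Ref. [4].

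Faster distribution-free rates are known. Local Rademacher complexities give $O((\log^3n+\log(1/\delta))/n)$ [5]. Matrix concentration gives $O(\log(\min(n,D)/\delta)/n)$ for a model with $D$ features [6,7], which is the best general estimate we know of in the literature. Ridge regression [8] and averages of interpolants [9] reach $O(1/n)$ in expectation. Other works treat prescribed spectra [10] or the error tails caused by label noise [11]. Since no learning rule can beat the order $\log(1/\delta)/n$, these results leave open whether, and from what model size, exact fitting has a price.

In this letter, we determine that price to leading order. The matrix concentration bound suggests that it grows steadily with the model size. We find instead that it is absent until the numbers of features and samples both exceed $\delta^{-2}$. We first prove an upper bound for all bounded kernels, by splitting the error into a predictable part and a part selected by the sample. We then compare it with optimal learning rules and with early stopping. Finally, we show that LFP models with an ideal low-pass rate attain the bound.

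***LFP model and its worst-case error.*** Let $x_1,\dots,x_n$ be independent with distribution $\mu$, and labeled without noise by $f^*$. For an even, integrable rate $\gamma\ge0$ on $\mathbb R^d$, the LFP model reads in the spatial domain

$$
\partial_th_t=-\frac1n\sum_{i=1}^nK(\cdot,x_i)\big(h_t(x_i)-f^*(x_i)\big),\qquad h_0=0, \tag{1}
$$

where $K(x,x')=(2\pi)^{-d}\int\gamma(\xi)e^{i\xi\cdot(x-x')}d\xi$. The norm of the reproducing kernel Hilbert space $\mathcal H$ of $K$ is given by the FP-energy:

$$
(2\pi)^d\|h\|^2=E_\gamma(h)=\int\gamma^{-1}|\hat h|^2d\xi .
$$

On a periodic domain the integrals become sums, and $\dim\mathcal H$ counts the active Fourier modes.

We allow in Eq. (1) any measurable positive semidefinite kernel that is bounded and has a separable space $\mathcal H$ with $\dim\mathcal H\le D$, where $3\le D\le\infty$. This includes every NN with $D$ parameters, zero initial output and bounded tangent features, linearized at initialization [12]. We assume $f^*\in\mathcal H$ and normalize

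$$
\sup_xK(x,x)\le1,\qquad\|f^*\|=1 .
$$

For an unnormalized LFP model on $\mathbb R^d$, all errors below are multiplied by $(2\pi)^{-2d}\|\gamma\|_{L^1}E_\gamma(f^*)$.

The test error is $R(h)=\mathbb E_{x\sim\mu}(h(x)-f^*(x))^2$. For $0<\delta\le1/2$, let $\mathcal E(n,D,\delta)$ be the least number that bounds $R(h_\infty)$ with probability at least $1-\delta$ for every admissible $K$, $f^*$ and $\mu$. Put

$$
\ell=\log\min(n,D),\qquad L=\log(1/\delta),\qquad\Lambda=\ell+L,
$$

$$
\Phi(\ell,L)=\max_{0\le F\le1}\big[F^2L+F(1-F)\ell\big]=
\begin{cases}L,&\ell\le2L,\\[4pt] \dfrac{\ell^2}{4(\ell-L)},&\ell\ge2L.\end{cases} \tag{2}
$$

Note that $\Lambda/4\le\Phi\le\Lambda$.

**Theorem 1.** *If $\Lambda\to\infty$ and $L/n\to0$, then*

$$
\mathcal E(n,D,\delta)=(1+o(1))\,\frac{\Phi(\ell,L)}{n}. \tag{3}
$$

*The lower bound is attained by LFP models on a circle whose rate is constant below a cutoff and zero above it. For $D=\infty$, it is also attained on $\mathbb R$ by the fixed rate $\gamma=\mathbf 1_{[-\pi,\pi]}$ and the fixed target $f^*(x)=\sin(\pi x)/(\pi x)$, with only $\mu$ depending on $n$ and $\delta$.*

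The next result supplies the benchmark.

**Theorem 2.** *(a) If $L\to\infty$ and $L/n\to0$, the least worst-case error that any learning rule can guarantee with probability $1-\delta$ is $(1+o(1))L/n$.*

*(b) For every $\varepsilon>0$ there are $\tau,\Lambda_0$ with the following property. If $\Lambda\ge\Lambda_0$, then for every admissible $K,f^*,\mu$, with probability at least $1-\delta$,*

$$
R(h_{\tau n/\Lambda})\le(L+\varepsilon\Lambda)/n .
$$

Suppose that $\delta\to0$, $L=o(n)$ and $\min(n,D)=\delta^{-\lambda+o(1)}$ for a fixed $\lambda$. The theorems give three worst-case behaviors.

(i) *No overfitting.* For $\lambda\le2$, the converged model is asymptotically optimal, including the constant.

(ii) *Overfitting.* For $\lambda>2$, its error exceeds the optimum by the factor $1+\frac{(\lambda-2)^2}{4(\lambda-1)}$.

(iii) *Early stopping.* For every $\lambda$, the dynamics (1) passes through an asymptotically optimal solution. The loss in (ii) therefore arises later in training.

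***Theory for the upper bound.*** Let $\phi_i=K(\cdot,x_i)$ and

$$
A_S=\sum_i\phi_i\phi_i^{\mathsf T},\qquad A=\mathbb EA_S .
$$

We write $A[v]=\langle v,Av\rangle$, and likewise for other operators. The error $v_t=f^*-h_t$ equals $e^{-tA_S/n}f^*$, and $nR(h_t)=A[v_t]$. Its limit is the projection of $f^*$ onto $\ker A_S$, so

$$
A_Sv_\infty=0,\qquad\|v_\infty\|^2\le\langle v_\infty,f^*\rangle. \tag{4}
$$

We use two published inequalities. The first is the matrix Chernoff method [7]. Let $Y_i$ be independent symmetric $p\times p$ matrices with $0\preceq Y_i\preceq I$. Put $Y_S=\sum_iY_i$ and $Y=\mathbb EY_S$. For fixed symmetric $H$ and real $s$,

$$
\mathbb E\operatorname{tr}e^{H+sY_S}\le\operatorname{tr}e^{H+(e^s-1)Y}. \tag{5}
$$

Take $H=-(e^s-1)Y$ and apply Markov's inequality with $s=-\theta<0$ or $s=1$. Each of the bounds

$$
(1-e^{-\theta})Y\preceq\theta Y_S+\log(p/\delta'),\qquad Y_S\preceq2Y+\log(p/\delta') \tag{6}
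$$

then holds with probability at least $1-\delta'$.

The second is Bousquet's inequality [13]. Let $\zeta_i$ be i.i.d. centered vectors in the unit ball of a separable Hilbert space, and let $Z=\|\sum_i\zeta_i\|$. If $\nu\ge2\mathbb EZ+\sup_{\|u\|=1}n\mathbb E\langle u,\zeta_1\rangle^2$, then for $s>0$,

$$
\mathbb P(Z\ge\mathbb EZ+s)\le\exp\big[-\tfrac s2\log(1+s/\nu)\big]. \tag{7}
$$

We begin by removing directions that carry almost no error.

**Lemma 1.** *Fix $0<\eta\le1$ and let $\Lambda$ be large in terms of $\eta$. There is a deterministic subspace $G\ni f^*$ with $\dim G\le e^\ell$ and $A[u]\le\|u\|^2$ for $u\perp G$. With probability at least $1-3e^{-2\Lambda}$,*

$$
A_S[u]\le\eta\Lambda\|u\|^2\ \ (u\perp G),\qquad A\preceq20(A_S+\Lambda),\qquad A_S\preceq20(A+\Lambda). \tag{8}
$$

*Proof.* If $D\le n$, take $G=\mathcal H$. Otherwise let $G$ be spanned by $f^*$ and the eigenvectors of $A$ with eigenvalue above $1$. There are fewer than $n$ such eigenvectors, because $\operatorname{tr}A\le n$.

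In the second case, compress the operators $\phi_i\phi_i^{\mathsf T}$ to a finite-dimensional subspace of $G^\perp$. Then $Y\preceq I$ and $\operatorname{tr}Y\le n\le e^\Lambda$, so Eq. (5) gives $\mathbb E\operatorname{tr}(e^{sY_S}-I)\le e^{\Lambda+e^s}$. With $s=4/\eta$, Markov's inequality yields $\mathbb P(\|Y_S\|>\eta\Lambda)\le e^{-2\Lambda}$ for large $\Lambda$. Exhausting $G^\perp$ proves the first bound.

On $G$, Eq. (6) with $\theta=1$ and $\delta'=e^{-2\Lambda}$ gives $A\preceq2A_S+6\Lambda$ and $A_S\preceq2A+3\Lambda$ as quadratic forms. Split an arbitrary $u$ along $G\oplus G^\perp$, and use $T[a+b]\le2T[a]+2T[b]$ for $T\succeq0$. This gives

$$
A[u]\le8A_S[u]+12\Lambda\|u\|^2,\qquad A_S[u]\le8A[u]+10\Lambda\|u\|^2 . \qquad\blacksquare
$$

In the next two lemmas, $y_1,\dots,y_n$ are i.i.d. in the unit ball of a separable Hilbert space, $B_S=\sum_iy_iy_i^{\mathsf T}$, and $B=\mathbb EB_S$. The first builds a fixed chain of subspaces on which $B_S$ is nearly block tridiagonal, even during events as rare as $e^{-\Lambda}$. It is a variant of the block Krylov construction.

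**Lemma 2.** *Fix $M\ge1$, $m\in\mathbb N$ and $\eta>0$. There are $p,\Lambda_0$, depending only on these numbers, with the following property. If $\Lambda\ge\Lambda_0$, $B\preceq M\Lambda$, and $g$ is a fixed vector, then there are deterministic subspaces*

$$
g\in V_0\subset\dots\subset V_m,\qquad\dim V_m\le p,\qquad BV_j\subset V_{j+1},
$$

*whose orthogonal projections $P_j$ satisfy, with probability at least $1-e^{-2\Lambda}$,*

$$
\|(I-P_{j+1})B_SP_j\|\le\eta\Lambda\qquad(0\le j<m). \tag{9}
$$

*Proof.* Let $V_0=\operatorname{span}g$ and $p_0=1$. Given $V_j$ of dimension at most $p_j$, put

$$
C_j=n\,\mathbb E\big[\|P_jy_1\|^2y_1y_1^{\mathsf T}\big].
$$

Its trace is at most $\operatorname{tr}(P_jB)\le p_jM\Lambda$. Let $V_{j+1}$ be spanned by $V_j$, $BV_j$, and the eigenvectors of $C_j$ with eigenvalue above $\eta_j\Lambda$, where $\eta_j$ is chosen below. Its dimension is at most $p_{j+1}=2p_j+p_jM/\eta_j$.

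For a unit vector $e\in V_j$, set $\zeta_i=\langle e,y_i\rangle(I-P_{j+1})y_i$. These vectors lie in the unit ball, and they are centered because $Be\in V_{j+1}$. Their sum has norm $Z=\|(I-P_{j+1})B_Se\|$, with $\mathbb EZ\le\sqrt{M\Lambda}$. For unit $u\perp V_{j+1}$,

$$
n\mathbb E\langle u,\zeta_1\rangle^2\le C_j[u]\le\eta_j\Lambda .
$$

For large $\Lambda$ we may therefore use Eq. (7) with $\nu=2\eta_j\Lambda$ and $s=\eta\Lambda/(2p_j)\ge\mathbb EZ$. It gives

$$
\mathbb P\Big(Z>\frac{\eta\Lambda}{p_j}\Big)\le\exp\Big[-\frac{\eta\Lambda}{4p_j}\log\Big(1+\frac{\eta}{4p_j\eta_j}\Big)\Big].
$$

Choose $\eta_j$, in terms of $\eta$ and $p_j$ only, so that this is at most $e^{-3\Lambda}$. A union bound over orthonormal bases of all the $V_j$ proves Eq. (9). $\blacksquare$

Separate estimates on two subspaces would charge the confidence term $L$ twice. For orthogonal subspaces it need only be charged once, and this determines the location of the threshold.

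**Lemma 3.** *Let $V\perp V'$ be deterministic, with $\dim V\le p$ and $\dim V'\le e^\ell$, and let $\theta>0$. With probability at least $1-\delta/2$, all $w_0\in V$ and $w_1\in V'$ satisfy*

$$
(1-e^{-\theta})\big(B[w_0]+B[w_1]\big)\le\theta\big(B_S[w_0]+B_S[w_1]\big)+b\,\ell+\max(a,b)\log\frac{6p}{\delta}, \tag{10}
$$

*where $a=\|w_0\|^2$ and $b=\|w_1\|^2$.*

*Proof.* Let $P,P'$ be the two projections. On $V\otimes V'$, define

$$
Y_i=(Py_i)(Py_i)^{\mathsf T}\otimes I+I\otimes(P'y_i)(P'y_i)^{\mathsf T}.
$$

Orthogonality gives $\|Y_i\|\le\|Py_i\|^2+\|P'y_i\|^2\le1$. For unit vectors $u\in V$ and $u'\in V'$, we have $Y_i[u\otimes u']=\langle u,y_i\rangle^2+\langle u',y_i\rangle^2$.

Put $T=(1-e^{-\theta})B-\theta B_S$ and $L'=\log(6p/\delta)$. Apply the first bound in Eq. (6) with $\delta'=\delta/6$ on $V$, on $V'$, and on $V\otimes V'$. For all such $u,u'$,

$$
T[u]\le L',\qquad T[u']\le\ell+L',\qquad T[u]+T[u']\le\ell+L'.
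$$

Take $u,u'$ along $w_0,w_1$, and add the three inequalities with weights $(a-b)_+$, $(b-a)_+$ and $\min(a,b)$. Inequalities of weight zero are omitted. $\blacksquare$

*Proof of the upper bound in Theorem 1.* Fix $\theta$, $M\ge40$, $m$ and $\eta$, and work on the event (8). Then $A[v_\infty]\le20\Lambda$. Let $v$ be the projection of $v_\infty$ onto $G$. By Eq. (4) and Lemma 1,

$$
\|v\|^2\le\langle v,f^*\rangle\le1,\qquad A_S[v]\le\eta\Lambda,\qquad\big|A[v]^{1/2}-A[v_\infty]^{1/2}\big|\le1 .
$$

Thus $A[v]\le21\Lambda$ for large $\Lambda$, and it suffices to bound $A[v]$. We project all features onto $G$ and keep the same notation.

To cap the large eigenvalues of $A$, put

$$
W=\Big(I+\frac{A}{M\Lambda}\Big)^{-1/2},\qquad y_i=W\phi_i,\qquad g=Wf^*,\qquad w=W^{-1}v. \tag{11}
$$

Then $\|y_i\|,\|g\|\le1$, $B\preceq M\Lambda$ and $B_S\preceq40M\Lambda$. Also $B[w]=A[v]$, $B_S[w]=A_S[v]$, and

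$$
\|w\|^2=\|v\|^2+\frac{A[v]}{M\Lambda}\le\langle w,g\rangle+\frac{21}M\le1+\frac{21}M. \tag{12}
$$

Take the subspaces of Lemma 2. Apply Lemma 3, with $\delta/m$ in place of $\delta$, to each pair $(V_j,G\ominus V_{j+1})$. The total failure probability is at most $4e^{-2\Lambda}+\delta/2$, which is at most $\delta$ for large $\Lambda$.

As in concentration-compactness arguments [14], we cut $w$ at a level with little mass. Some $j<m$ satisfies $\|(P_{j+1}-P_j)w\|^2\le2/m$. Put $w_0=P_jw$ and $w_1=(I-P_{j+1})w$. We have $\langle w_1,Bw_0\rangle=0$, and Eq. (9) gives $|\langle w_1,B_Sw_0\rangle|\le\eta\Lambda$. Deleting the middle component of $w$ changes a quadratic form $T[w]$ by at most $4\|T\|/\sqrt m$. Hence

$$
\begin{aligned}
B[w]&\le B[w_0]+B[w_1]+4M\Lambda/\sqrt m,\\
B_S[w_0]+B_S[w_1]&\le(3\eta+160M/\sqrt m)\Lambda .
\end{aligned} \tag{13}
$$

Let $a=\|w_0\|^2$, $b=\|w_1\|^2$ and $F=\min(\sqrt a,1)$. Since $g\in V_j$, we have $\langle w,g\rangle\le\sqrt a$. Equation (12) then gives

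$$
a\le F^2+21/M,\qquad b\le F(1-F)+21/M .
$$

It follows that

$$
b\ell+\max(a,b)L\le F(1-F)\ell+\max\big(F^2,F(1-F)\big)L+\frac{21\Lambda}M\le\Phi+\frac{21\Lambda}{M}.
$$

The last step uses Eq. (2) if $F\ge1/2$, and $\Phi\ge\Lambda/4$ otherwise. Combining this with Eqs. (10) and (13),

$$
A[v]\le\frac{\Phi+21\Lambda/M+\theta(3\eta+160M/\sqrt m)\Lambda+2\log(6pm)}{1-e^{-\theta}}+\frac{4M\Lambda}{\sqrt m}.
$$

Given $\varepsilon>0$, choose $\theta$ and $M$ large, then $m$ large and $\eta$ small. For all sufficiently large $\Lambda$, we obtain $nR(h_\infty)\le\Phi+\varepsilon\Lambda$ with probability at least $1-\delta$. $\blacksquare$

***Optimal rules and early stopping.*** Part (a) of Theorem 2 follows from standard arguments. Its upper bound combines the averaged interpolant of Ref. [9] with an online-to-batch conversion [15].

*Proof of Theorem 2(a).* Let $h^{(i)}$ be the minimum-norm interpolant of the first $i$ samples, and put $v^{(i)}=f^*-h^{(i)}$. The $v^{(i)}$ are projections of $f^*$ onto decreasing subspaces, and $v^{(i)}\perp\phi_i$. Therefore

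$$
Z_i:=\langle v^{(i-1)},\phi_i\rangle^2\le\|v^{(i-1)}\|^2-\|v^{(i)}\|^2,\qquad\sum_iZ_i\le1 .
$$

Given the past, $Z_i\in[0,1]$ has mean $R(h^{(i-1)})$. Thus $\exp\sum_{i\le k}[(1-e^{-\theta})R(h^{(i-1)})-\theta Z_i]$ is a supermartingale. By Markov's inequality and convexity, with probability at least $1-\delta$,

$$
R\Big(\frac1n\sum_{i<n}h^{(i)}\Big)\le\frac{L+\theta}{(1-e^{-\theta})n}.
$$

The choice $\theta=\sqrt L$ gives the upper bound.

For the lower bound, use the three-mode kernel $K(x,x')=\sin3(x-x')/(3\sin(x-x'))$ and the targets $\pm K(\cdot,0)$. Put mass $\mu_0$ at $0$ and the rest at $\pi/3$, where both targets vanish. Choose $(1-\mu_0)^n=3\delta$. When $0$ is not sampled, the two targets give identical data. For one of them, the error is therefore at least $\mu_0=(1-o(1))L/n$ with probability at least $3\delta/2$. $\blacksquare$

For part (b), we show that at early times the error lies almost entirely in the fixed subspace of Lemma 2.

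*Proof of Theorem 2(b).* Let $\tau\ge1$ and $v=e^{-\tau A_S/\Lambda}f^*$. Then $A_S[v]\le\Lambda/\tau$, and $A[v]\le40\Lambda$ on the event (8). Use the variables (11) on the whole space $\mathcal H$, with $M\ge40$. Then $\|w\|^2\le1+40/M$. By Eq. (8), the operator

$$
N=W(I+A_S/\Lambda)W=I-\frac{B}{M\Lambda}+\frac{B_S}{\Lambda}
$$

has spectrum in $[1/2,41M]$.

Let $J=(I+A_S/\Lambda)^{-1}=WN^{-1}W$. The function $\psi(s)=s^{-1}e^{-\tau(1/s-1)}$ extends continuously to $[0,1]$, and

$$
w=N^{-1}W\psi(J)f^*,\qquad WJ^if^*=(W^2N^{-1})^ig,\qquad W^2=I-\frac B{M\Lambda}.
$$

Approximate $\psi$ uniformly by a polynomial on $[0,1]$, and then approximate $1/s$ on $[1/2,41M]$. For any $\varepsilon'>0$, this produces a noncommutative polynomial $q$, depending only on $\varepsilon',\tau,M$, such that

$$
\|w-q(B/\Lambda,B_S/\Lambda)g\|\le\varepsilon'.
$$

Apply Lemma 2 with $m\ge\deg q$. By induction, a word of length $j\le m$ in $B/\Lambda$ and $B_S/\Lambda$ sends $g$ to within $j(40M)^j\eta$ of $V_j$. For small $\eta$, it follows that $\|w-P_mw\|\le2\varepsilon'$. Lemma 3 with $V=V_m$ and $V'=\{0\}$ now gives, with an absolute constant $C$,

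$$
(1-e^{-\theta})A[v]\le\Big(1+\frac{40}M\Big)\log\frac{6p}\delta+\frac{\theta\Lambda}\tau+C(1+\theta)M\varepsilon'\Lambda .
$$

The failure probability is again at most $4e^{-2\Lambda}+\delta/2$. Choose $\theta$ and $M$, then $\tau$, then $\varepsilon'$, and finally $\Lambda_0$. $\blacksquare$

***Worst case realized by low-pass LFP models.*** We now prove the lower bound in Theorem 1. The sample will miss one prescribed point, which accounts for $L$, and a few points out of a large collection, which account for $\ell$. The second ingredient is the coupon-collector argument familiar from classification [16]. To couple the errors at these points, we use the orthogonal sampling nodes of de Branges and Clark [17,18], whose required properties we derive directly. The target is always $f^*=K(\cdot,0)$.

Define $\mu_0$ by $(1-\mu_0)^n=3\delta/2$. Then $\mu_0\to0$ and $n\mu_0=L-o(\Lambda)$. Along subsequences with bounded $\ell$, the two-point example above already gives $n\mathcal E\ge n\mu_0=\Phi-o(\Lambda)$. We may therefore assume $\ell\to\infty$. The bracket in Eq. (2) is $2\Lambda$-Lipschitz in $F$, so it suffices to prove, for each fixed $F\in(0,1)$, that

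$$
n\mathcal E\ge F^2L+F(1-F)\ell-o(\Lambda). \tag{14}
$$

Fix a large integer $s$, and put $r=F/(s(1-F))<1$.

We will construct nodes $z_j$, with $z_0=0$, and weights $\omega_j$ tending uniformly to $1$, such that

$$
e_j=(-1)^j\omega_j^{-1/2}K(\cdot,z_j)\quad\text{have Gram matrix}\quad I-P_{\mathcal M}. \tag{15}
$$

Here $P_{\mathcal M}$ is the orthogonal projection onto a finite-dimensional space $\mathcal M$ of square-summable sequences. By Eq. (15), the map $u\mapsto(\langle u,e_j\rangle)_j$ is an isometry from the closed span of the $e_j$ onto $\mathcal M^\perp$.

Suppose that only nodes are sampled, and that the set $\mathcal Z$ of unsampled indices contains $0$. Functions in this span that vanish on the sample correspond to sequences supported on $\mathcal Z$ and orthogonal to the restriction $\mathcal M|_{\mathcal Z}$. Since $v_\infty$ is the projection of $f^*=\sqrt{\omega_0}\,e_0$ onto these functions,

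$$
\big((-1)^j\omega_j^{-1/2}v_\infty(z_j)\big)_{j\in\mathcal Z}=\sqrt{\omega_0}\,\big(\mathbf 1_0-P_{\mathcal M|_{\mathcal Z}}\mathbf 1_0\big), \tag{16}
$$

where $\mathbf 1_0$ is the coordinate vector at $0$.

The distribution will use at most $n/\log^2n$ nodes. They consist of $z_0$, a set of $N_*\to\infty$ *light* nodes, and a nonempty set of *heavy* nodes. Give $z_0$ mass $\mu_0$. Conditionally on avoiding $z_0$, give each light node the mass $q$ defined by $(1-q)^n=s/N_*$, and spread the rest evenly over the heavy nodes. Then $nq=\log N_*-O(1)$ and $N_*q\to0$.

Given that $z_0$ is missed, all heavy nodes are sampled with probability at least $1-ne^{-(\log n)^2/2}$. Let $U$ be the set of missed light nodes. Its size has conditional mean $s$, and variance at most $s$ by negative correlation. By Chebyshev's inequality, the event

$$
z_0\text{ is missed},\qquad\text{all heavy nodes are sampled},\qquad\big||U|-s\big|\le3\sqrt s \tag{17}
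$$

has probability at least $\frac32\delta\,(\frac89-o(1))>\delta$.

Let $\chi$ equal $1$ at index $0$, $\sqrt r$ on $U$, and zero elsewhere. We will arrange that, uniformly on the event (17),

$$
P_{\mathcal M|_{\mathcal Z}}\mathbf 1_0=\frac{\chi}{1+r|U|}+o(1). \tag{18}
$$

With $F_U=r|U|/(1+r|U|)=F+O(s^{-1/2})$, Eq. (16) then gives

$$
v_\infty(z_0)^2=F_U^2+o(1),\qquad\sum_{j\in U}v_\infty(z_j)^2=F_U(1-F_U)+o(1).
$$

Consequently, with probability greater than $\delta$,

$$
nR(h_\infty)\ge F^2L+F(1-F)\log N_*-\big(O(s^{-1/2})+o(1)\big)\Lambda. \tag{19}
$$

Since $s$ is arbitrary, it remains to realize Eqs. (15) and (18) with $(\log N_*)/\ell$ arbitrarily close to $1$.

*The circle.* Let $D'$ be the largest odd integer at most $\min(D,n/\log^3n)$. On $\mathbb R/\pi\mathbb Z$, a constant rate on the $D'$ lowest modes gives

$$
K(x,x')=\frac{\sin D'(x-x')}{D'\sin(x-x')}.
$$

Write $\sqrt r\cos x+i\sin x=Q(x)e^{i\alpha(x)}$, with $Q>0$, $\alpha$ continuous and $\alpha(0)=0$. Then $\alpha$ increases, $\alpha(\pi)=\pi$, and

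$$
Q(x)Q(x')\sin\big(\alpha(x)-\alpha(x')\big)=\sqrt r\sin(x-x').
$$

Define $z_j\in[0,\pi)$ by $D'z_j+\alpha(z_j)=\pi j$, for $0\le j\le D'$. For $i\ne j$, the last identity gives

$$
(-1)^{i-j}K(z_i,z_j)=-c_ic_j,\qquad c_j=\frac{r^{1/4}}{\sqrt{D'}\,Q(z_j)}.
$$

With $\omega_j=1+c_j^2$ and $\tilde c_j=c_j/\sqrt{\omega_j}$, the Gram matrix of the $e_j$ is $I-\tilde c\tilde c^{\mathsf T}$. It is singular, since there are $D'+1$ vectors in dimension $D'$. Hence $\|\tilde c\|=1$, and Eq. (15) holds with $\mathcal M=\operatorname{span}\tilde c$.

Let the $N_*=\lfloor D'/\log D'\rfloor$ nodes nearest $\pi/2$ be light, and let all other nonzero nodes be heavy. Consecutive nodes are at most $\pi/D'$ apart, so $\tilde c_j/\tilde c_0\to Q(0)/Q(\pi/2)=\sqrt r$ uniformly over the light nodes. This proves Eq. (18). Since $\log N_*=(1-o(1))\ell$, Eq. (14) follows.

*The line.* Now $K(x,x')=\sin\pi(x-x')/(\pi(x-x'))$ and $\ell=\log n$. Fix an integer $k\ge2$, and put

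$$
X=\frac n{\log^3n},\qquad X_0=X^{1-1/(2k-1)},\qquad\alpha(x)=\arctan\frac x{X_0},\qquad\varphi(x)=x+\frac k\pi\alpha(x).
$$

For $j\in\mathbb Z$, define $z_j$ by $\varphi(z_j)=j$, and put $\omega_j=\varphi'(z_j)=1+O(1/X_0)$. The functions

$$
g_a(x)=\frac{\cos\alpha(x)\,e^{i(k-1-2a)\alpha(x)}}{\sqrt{\pi X_0}},\qquad0\le a<k,
$$

are orthonormal in $L^2(\mathbb R)$, by the substitution $x=X_0\tan\alpha$. Summing a geometric series gives

$$
\Gamma(x,x'):=\sum_ag_a(x)\overline{g_a(x')}=\frac{\sin k(\alpha(x)-\alpha(x'))}{\pi(x-x')}.
$$

By the definition of the nodes, $(-1)^{i-j}K(z_i,z_j)=-\Gamma(z_i,z_j)$ for $i\ne j$, and $\omega_j=1+\Gamma(z_j,z_j)$. The Gram matrix of the $e_j$ is therefore $I-\big(\Gamma(z_i,z_j)/\sqrt{\omega_i\omega_j}\big)_{ij}$.

To see that the subtracted matrix is a projection, let $\psi=g_a\overline{g_b}$. This is a polynomial of degree at most $2k-2$ divided by $(x^2+X_0^2)^k$. The function

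$$
e^{2\pi i\varphi(x)}=e^{2\pi ix}\Big(\frac{X_0+ix}{X_0-ix}\Big)^k
$$

is bounded and holomorphic in the upper half-plane, and its zero cancels the pole of $\psi$ there. Thus $\int\psi\,e^{2\pi im\varphi}dx=0$ for all integers $m\ge1$. Conjugation gives the same for $m\le-1$. Poisson summation in the variable $\varphi$ yields

$$
\sum_j\psi(z_j)/\omega_j=\int\psi\,dx .
$$

The sequences $(g_a(z_j)/\sqrt{\omega_j})_j$ are therefore orthonormal. This proves Eq. (15), with $\mathcal M$ spanned by

$$
\chi^{(a)}_j=\omega_j^{-1/2}\cos^{k-a}\alpha(z_j)\,\sin^a\alpha(z_j),\qquad0\le a<k .
$$

Choose $\alpha_*\in(0,\pi/2)$ with $\cos^k\alpha_*=\sqrt r$. Let the $N_*=\lfloor X_0/\log X_0\rfloor$ nodes nearest $X_0\tan\alpha_*$ be light, and let the other nonzero nodes in $[-X,X]$ be heavy. On the event (17), $\mathcal Z=\{0\}\cup U\cup\mathcal T$, where $\mathcal T=\{j:|z_j|>X\}$. The node spacing is $1+o(1)$, so

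$$
\sum_{j\in\mathcal T}\big(\chi^{(0)}_j\big)^2\le C_kX(X_0/X)^{2k}=C_kX_0/X\to0 .
$$

Hence $\chi^{(0)}|_{\mathcal Z}=\chi+o(1)$.

The other basis vectors are concentrated on $\mathcal T$. A combination $u=\sum_{a\ge1}\beta_a\chi^{(a)}$ has entries

$$
u_j=\omega_j^{-1/2}\sin^k\alpha(z_j)\sum_{a\ge1}\beta_a(X_0/z_j)^{k-a}.
$$

The functions $x^{-1},\dots,x^{-(k-1)}$ are linearly independent on $[1,2]$. Riemann sums over $X<z_j<2X$ therefore give

$$
\sum_{j\in\mathcal T}u_j^2\ge c_kX(X_0/X)^{2k-2}|\beta|^2=c_k(X/X_0)|\beta|^2 .
$$

On the set $\{0\}\cup U$, whose size is bounded, $u$ has norm $O(|\beta|)$. Thus every such $u|_{\mathcal Z}$, once normalized, has inner product $o(1)$ with both $\mathbf 1_0$ and $\chi^{(0)}|_{\mathcal Z}$, uniformly in $\beta$. The projection of $\mathbf 1_0$ onto $\mathcal M|_{\mathcal Z}$ then differs by $o(1)$ from its projection onto $\chi^{(0)}|_{\mathcal Z}$, which is Eq. (18).

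Finally, $\log N_*=(1-\frac1{2k-1}-o(1))\ell$, and $k$ is arbitrary. This proves Eq. (14) on the line and completes Theorem 1. $\blacksquare$

***Discussion.*** Equation (3) is the asymptotically optimal distribution-free form of the generalization estimate of Ref. [3]. The threshold reflects a trade-off visible in Eq. (2). Moving $F$ from $1$ to $1-\epsilon$ gains about $\epsilon\ell$ from directions selected by the sample, but loses about $2\epsilon L$ along the target. Extra features can therefore raise the worst-case error only when $\ell>2L$.

The cutoff in the examples can be softened. On the line, the support of $\mu$ is finite and its kernel matrix is nonsingular, so the errors depend continuously on $\gamma\in L^1$. A positive rate that strictly decreases in $|\xi|$, chosen depending on $n$ and $\delta$, thus gives the same lower bound with target $K(\cdot,0)$.

Our results are asymptotic worst-case statements, and the extremal distributions are discrete. The upper bounds cover the tangent kernels of ReLU and tanh networks on bounded domains, but we do not claim that these particular kernels attain them. It also remains open at what training time the excess error first appears.

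**References**

[1] Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, and Z. Ma, Commun. Comput. Phys. **28**, 1746 (2020).

[2] N. Rahaman *et al.*, "On the spectral bias of neural networks," ICML (2019).

[3] Y. Zhang, T. Luo, Z. Ma, and Z.-Q. J. Xu, "Linear frequency principle model to understand the absence of overfitting in neural networks," arXiv:2102.00200.

[4] T. Luo, Z. Ma, Z.-Q. J. Xu, and Y. Zhang, "On the exact computation of linear frequency principle dynamics and its generalization," arXiv:2010.08153.

[5] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," NeurIPS (2010).

[6] A. Rudi, G. D. Canas, and L. Rosasco, "On the sample complexity of subspace learning," NeurIPS (2013).

[7] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math. **12**, 389 (2012).

[8] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," C. R. Math. **360**, 1055 (2022).

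[9] T. Liang and B. Recht, "Interpolating classifiers make few mistakes," arXiv:2101.11815.

[10] Y. Li, H. Zhang, and Q. Lin, "On the asymptotic learning curves of kernel ridge regression under power-law decay," arXiv:2309.13337.

[11] Y. Zhu and Y. Lu, "High-dimensional interpolators can be fragile: heavy tails and high-dimensional large deviations," arXiv:2607.09547.

[12] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: convergence and generalization in neural networks," NeurIPS (2018).

[13] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," C. R. Math. **334**, 495 (2002).

[14] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 109 (1984).

[15] N. Littlestone, "From on-line to batch learning," COLT (1989).

[16] P. Auer and R. Ortner, "A new PAC bound for intersection-closed concept classes," Mach. Learn. **66**, 151 (2007).

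[17] L. de Branges, *Hilbert Spaces of Entire Functions* (Prentice-Hall, 1968).

[18] D. N. Clark, "One dimensional perturbations of restricted shifts," J. Anal. Math. **25**, 169 (1972).
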